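\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\uno}{\mathbf 1}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\numberwithin{equation}{section}

\begin{document}

\title[Leading eigenvectors under worst-case errors]{Signature of leading eigenvectors and planted communities under worst-case errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a symmetric matrix with entries in $[-1,1]$, at normalized $\ell_1$ distance $\eps$ from a rank-one sign matrix $zz^\T$. We determine the worst-case error made by estimating $z$ with the signs of a leading eigenvector of $A$. If $\eps<7/32$, the largest eigenvalue is simple and the fraction of wrong signs is at most $(1-\sqrt{1-4\eps})/2$. This bound is sharp, and it is also the worst-case error of exhaustive search for the nearest rank-one sign matrix. At $\eps=7/32$ the worst-case error of the eigenvector jumps to $1/2$. The same curve holds in the limit, for $\eps\ne7/32$, for the signings of any sequence of graphs whose nontrivial normalized eigenvalues tend to zero. It also holds for the modularity method in a two-block model with at least logarithmic degree and diverging signal-to-noise ratio, when an adversary alters the edge probabilities within $[\pout,\pin]$ and keeps their mean.
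\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Leading eigenvector, Perron--Frobenius theory, signed graph, spectral method, community detection. \textit{2020 MSC:} 15A18, 15B48, 05C50.

\section{Introduction}

Our starting point is a theorem of Fasino and Tudisco \cite[Thm.~3.1]{FT}, whose case $k=1$ is due to Tarazaga, Raydan and Hurman \cite{TRH}. We write $\uno$ for the all-ones vector.

\begin{theorem}\label{thm:FT}
Let $A\neq O$ be symmetric of order $n$ and let $1\le k<n/2$. If
$$
\uno^\T A\uno\ge\sqrt{(n-k)^2+k^2}\,\|A\|_{\mathrm F},
$$
then the spectral radius of $A$ is a simple eigenvalue, with an eigenvector having at least $n-k$ positive entries.
\end{theorem}

After a change of signs, this is a guarantee for the simplest spectral method, which recovers a hidden bipartition $z\in\{\pm1\}^n$ from a corrupted copy of $zz^\T$ by reading the signs of a leading eigenvector. The guarantee assumes neither random errors nor a spectral gap. On graphs, however, its reach is short. For a sign matrix it applies only when less than $14.7\%$ of the entries are wrong, and for a signed $d$-regular graph its hypothesis cannot hold unless $d>n/2$. One is left to ask how many errors the method really withstands, and how much it loses against exhaustive search.

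We answer both questions. Put
$$
b(\eps)=\frac{1-\sqrt{1-4\eps}}2 ,
$$
the smaller root of $b(1-b)=\eps$. A \emph{rounding} of a vector $v$ is any $x\in\{\pm1\}^n$ with $x_iv_i\ge0$ for all $i$.

\begin{theorem}\label{thm:dense}
Let $A$ be symmetric of order $n$, with entries in $[-1,1]$. For $x\in\{\pm1\}^n$ let $\eps(x)=\frac1{2n^2}\sum_{i,j}|a_{ij}-x_ix_j|$. Suppose that $\eps=\eps(z)<7/32$ for some $z\in\{\pm1\}^n$, that is, $z^\T Az>\frac9{16}n^2$. Then:
\begin{enumerate}
\item the largest eigenvalue of $A$ is simple;
\item its eigenvector $v$ can be oriented so that $z_iv_i\le0$ for at most $b(\eps)\,n$ indices;
\item every rounding $x$ of $v$ satisfies $\eps(x)\le\eps+2\eps^2$.
\end{enumerate}
The bound in (2) is attained. The constant $7/32$ is optimal: there is a sign matrix with $\eps=7/32$ whose largest eigenvalue is double and has an eigenvector orthogonal to $z$.
\end{theorem}

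Minimizing $\eps(x)$ is the problem of correlation clustering with two clusters, which is NP-hard \cite{GG}. The worst-case error of an exact minimizer is again $b(\eps)$, for $\eps<1/4$; see Remark \ref{rem:ML}. So, in the worst case, one eigenvector is as accurate as exhaustive search until $\eps=7/32$. At that point its error jumps from $b(7/32)=0.323\ldots$ to $1/2$.

Theorem \ref{thm:dense} is a special case of Theorem \ref{thm:main}, in which the entries of $A$ are bounded by those of a nonnegative matrix that is close to rank one in the spectral norm. That matrix may be sparse. We deduce that both the curve $b$ and the threshold $7/32$ are shared, asymptotically, by all graphs with vanishing nontrivial normalized eigenvalues.

For independent random errors, Abbe, Fan, Wang and Zhong \cite{AFWZ} proved that eigenvector signs reach the exact recovery threshold of maximum likelihood. For arbitrary errors, Trevisan \cite{Tre} rounds an eigenvector with a loss of order $\sqrt\eps$ on general graphs. On expanders, bounds of order $\eps$ follow from \cite{BSS}; see also \cite{AKKSTV}. Chierichetti, Panconesi, Re and Trevisan \cite{CPRT} combine adversarial and random errors, and study the order of magnitude of the budget that spectral methods tolerate. Apart from Theorem \ref{thm:FT}, the worst-case guarantees that we know for eigenvector rounding lose at least a constant factor, and none of them locates the point where the method breaks down on signed graphs. On complete graphs there are approximation schemes for minimizing $\eps(x)$ \cite{GG,KS}, based on sampling and enumeration. Claim (3) shows that plain rounding already has ratio $1+2\eps$ when the optimum $\eps$ is below $7/32$.

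Section \ref{sec:main} contains the general theorem. Its proof shows that the set where a leading eigenvector has the wrong sign can never have weight equal to half the leading eigenvalue, and then uses continuity. Section \ref{sec:dense} treats matrices with bounded entries and gives the extremal examples. Section \ref{sec:community} applies the results to signed expanders and to perturbed block models.

\subsection{Notation and preliminary results}\label{sec:notation}

Inequalities and absolute values of vectors and matrices are entrywise, $\circ$ is the entrywise product, and $J$ is an all-ones matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and a \emph{leading eigenvector} is a unit eigenvector for $\lambda_1$.

Throughout, $G$ is a symmetric nonnegative matrix and $w$ is a positive unit vector with $Gw=w$. Thus $\|G\|=1$. We set
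$$
R=G-ww^\T,\qquad \eta=\|R\|,\qquad \mu(S)=\sum_{i\in S}w_i^2 ,
$$
and call $\mu(S)$ the weight of the index set $S$. Note that $Rw=0$. For a symmetric matrix $A$ with $|A|\le G$ and for $x\in\{\pm1\}^n$, let
\begin{equation}\label{eq:eps}
\eps(x)=\tfrac12\big(1-(x\circ w)^\T A(x\circ w)\big)\ \ge 0 .
\end{equation}
So $1-2\eps(x)$ is the Frobenius inner product of $A$ with the rank-one matrix $(x\circ w)(x\circ w)^\T$, which plays the role of the landmark matrix of \cite{FT}.

Two standard results are needed, in Section \ref{sec:community} only. The first is a form of the Davis--Kahan theorem \cite{YWS}, and the second is \cite[Thm.~5.2]{LR}.

\begin{theorem}\label{thm:DK}
Let $X,Y$ be symmetric, with leading eigenvectors $u,v$, and let $\gamma=\lambda_1(X)-\lambda_2(X)>0$. Then $\min_\pm\|v\pm u\|\le2^{3/2}\|X-Y\|/\gamma$.
\end{theorem}

\begin{theorem}\label{thm:LR}
Let $P$ be symmetric of order $n$ with entries in $[0,p]$, where $p\le 1$ and $np\ge\log n$. Let $W$ be the adjacency matrix of the random graph in which the pairs $i<j$ are joined independently with probabilities $P_{ij}$. Then $\|W-P\|\le C\sqrt{np}$ with probability at least $1-1/n$, for an absolute constant $C$.
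\end{theorem}

\section{Localization of the signs of a leading eigenvector}\label{sec:main}

We allow an additional perturbation $H$, which will later account for random noise.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $A$ and $H$ be symmetric, with $|A|\le G$ and $\|H\|=\zeta$. Suppose that $z\in\{\pm1\}^n$ satisfies
\begin{equation}\label{eq:hyp}
\eps=\eps(z)<\frac7{32}-c(\eta+\zeta).
\end{equation}
Then:
\begin{enumerate}
\item $\lambda_1(A+H)$ is simple;
\item its eigenvector $v$ can be oriented so that $\beta=\mu\{i:z_iv_i\le0\}$ satisfies
$$
\beta\le\tfrac13,\qquad \beta(1-\beta)\le\eps+c(\eta\eps+\zeta);
$$
\item every rounding $x$ of $v$ satisfies $\eps(x)\le\eps+2\eps^2+c(\eta\eps+\zeta)$.
\end{enumerate}
\end{theorem}

Conjugating $A$ and $H$ by $\mathrm{diag}(z)$, we may assume that $z=\uno$. In the lemmas below we assume only that
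\begin{equation}\label{eq:standing}
\eps\le\tfrac7{32},\qquad \eta+\zeta\le c_0,
\end{equation}
where $c_0\le1/100$ is a small absolute constant. This follows from \eqref{eq:hyp} when $c$ is large. All constants implied by $O(\cdot)$ in this section are absolute and independent of $c_0$. Every error term vanishes when $\eta=\zeta=0$.

Let $B=G-A$ and $\lambda=\lambda_1(A+H)$, and let $v$ be any leading eigenvector of $A+H$. We have
\begin{equation}\label{eq:basic}
O\le B\le2G,\qquad w^\T Bw=2\eps,\qquad 0.55\le1-2\eps-\zeta\le\lambda\le1+\zeta .
\end{equation}
The first lemma serves only to control error terms.

\begin{lemma}\label{lem:rough}
Let $L=w^\T|v|$ and $\omega^2=1-(w^\T v)^2$. Then $L\ge\frac12$ and $\omega^2\le12(\eps+\zeta)$.
\end{lemma}

\begin{proof}
Every unit vector $u$ satisfies
\begin{equation}\label{eq:l1}
u^\T(A+H)u\le|u|^\T G|u|+\zeta\le(w^\T|u|)^2+\eta+\zeta .
\end{equation}
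With $u=v$ we get $L^2\ge0.54$. For the second claim assume $n\ge2$, and let $v'\perp v$ be a unit eigenvector for $\lambda_2=\lambda_2(A+H)$. The mean of $w^\T|v\cos t+v'\sin t|$ over $t\in[0,2\pi]$ equals
$$
\frac2\pi\sum_iw_i\sqrt{v_i^2+v_i'^2}\le\frac{2\sqrt2}\pi .
$$
Applying \eqref{eq:l1} at a suitable $t$ gives $\lambda_2\le8/\pi^2+1/100<5/6$. Hence
$$
1-2\eps-\zeta\le w^\T(A+H)w\le(1+\zeta)(1-\omega^2)+\tfrac56\omega^2\le1+\zeta-\tfrac16\omega^2 . \qedhere
$$
\end{proof}

Call $y$ a \emph{cut vector} of $v$ if $0\le y\le w$, with $y_i=w_i$ when $v_i<0$ and $y_i=0$ when $v_i>0$. To a cut vector we attach the numbers
$$
\beta=w^\T y,\qquad e=y^\T B(w-y),\qquad \Delta=\eta(\eps+\beta)+\zeta .
$$
As $y$ varies, its weight $\beta$ takes every value between $\mu\{v<0\}$ and $\mu\{v\le0\}$. Also $\|y\|^2\le\beta$. The number $e$ measures the errors that cross the cut, and the next lemma shows that there must be many of them.

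\begin{lemma}\label{lem:cut}
If $\beta\le\lambda/2$, then $e\ge\lambda\beta-O(\Delta)$.
\end{lemma}

\begin{proof}
Put $\xi=\eta\omega+\zeta$. Since $Rw=0$ and $L\ge|w^\T v|$, both $\|Rv\|$ and $\|R|v|\|$ are at most $\eta\omega$. Let $N=-y^\T v\ge0$, so that $L=w^\T v+2N$. From $Bv=(ww^\T+R+H)v-\lambda v$ and $\lambda\ge2\beta$ we get
\begin{equation}\label{eq:lower}
y^\T Bv\ge\beta\,w^\T v+\lambda N-\xi\sqrt\beta\ \ge\ \beta L-\xi\sqrt\beta .
\end{equation}
The eigenvalue equation also gives
$$
\lambda|v|\le G|v|+|Hv|\le Lw+r,\qquad r=\big|R|v|\big|+|Hv|,\quad\|r\|\le\xi .
$$
Consequently
\begin{equation}\label{eq:upper}
\lambda v\le L(w-y)+r .
\end{equation}
Indeed, if $v_i>0$ then $y_i=0$, while if $v_i\le0$ the $i$th entry on the right is nonnegative. Multiply \eqref{eq:upper} by the nonnegative row vector $y^\T B$, whose norm is at most $2\sqrt\beta$, and use \eqref{eq:lower}:
$$
\lambda\big(\beta L-\xi\sqrt\beta\big)\le Le+2\xi\sqrt\beta .
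$$
By Lemma \ref{lem:rough} we may divide by $L\ge\frac12$, and $\xi\sqrt\beta\le\eta(\omega^2+\beta)+\zeta=O(\Delta)$.
\end{proof}

Next we use that $\lambda$ is the largest eigenvalue. We test it on the span of $w$ and $y$, as in the method of quotient matrices \cite{Hae}.

\begin{lemma}\label{lem:test}
We have $\eps\ge e$, and for $0\le s\le1$,
\begin{equation}\label{eq:test}
2\eps\ge2se+(1-s\beta)^2-\lambda(1-2s\beta+s^2\beta)-\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=w-sy\ge0$. Since $B$ is nonnegative,
$$
2\eps-h^\T Bh=2se+(2s-s^2)\,y^\T By\ge2se .
$$
Taking $s=1$ and using $h^\T Bh\ge0$ gives $\eps\ge e$. Moreover $\|h\|^2\le1-2s\beta+s^2\beta\le1$ and $|h^\T Rh|=s^2|y^\T Ry|\le\eta\beta$. Therefore
$$
h^\T Bh=h^\T(G+H)h-h^\T(A+H)h\ge(1-s\beta)^2-\eta\beta-\zeta-\lambda\|h\|^2 ,
$$
and \eqref{eq:test} follows.
\end{proof}

Two choices of $s$ now produce the threshold and the error curve.

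\begin{lemma}\label{lem:two}
Let $y$ be a cut vector of $v$, with weight $\beta$.
\begin{enumerate}
\item[(a)] If $\beta=\lambda/2$, then $\eps\ge\frac7{32}-O(\eta+\zeta)$.
\item[(b)] If $\beta\le\lambda/2$, then $\beta\le\frac13$, $\Delta=O(\eta\eps+\zeta)$ and $\beta(1-\beta)\le\eps+O(\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $s=1/(2\lambda)\le1$, so that $s\beta=\frac14$. Lemma \ref{lem:cut} and \eqref{eq:test} give
$$
2\eps\ge\frac\lambda2+\frac9{16}-\Big(\frac\lambda2+\frac18\Big)-O(\Delta)=\frac7{16}-O(\eta+\zeta).
$$

(b) By Lemmas \ref{lem:cut} and \ref{lem:test},
\begin{equation}\label{eq:first}
\eps\ge e\ge\lambda\beta-O(\Delta).
\end{equation}
If $c_0$ is small, the term $\eta\beta$ in $\Delta$ can be absorbed in $\lambda\beta$. Hence $\beta=O(\eps+\zeta)$ and $\Delta=O(\eta\eps+\zeta)$. Again for small $c_0$,
$$
2\beta^2\le\lambda\beta\le\tfrac7{32}+O(c_0)\le\tfrac29 ,
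$$
so $\beta\le\frac13$. If $\lambda\ge1-\beta$, the last claim follows from \eqref{eq:first}. Otherwise use \eqref{eq:test} with $s=1$, together with $1-\beta\ge2\beta$:
\begin{align*}
2\eps+O(\Delta)&\ge2\lambda\beta+(1-\beta)(1-\beta-\lambda)\\
&\ge2\lambda\beta+2\beta(1-\beta-\lambda)=2\beta(1-\beta). \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t\in[0,1]$ let $A_t=(1-t)G+tA$ and $\lambda(t)=\lambda_1(A_t+tH)$. Then $|A_t|\le G$, and the pair $(A_t,tH)$ has parameters $t\eps$ and $t\zeta$. So it satisfies \eqref{eq:hyp} and \eqref{eq:standing}. Let $\Sigma$ be the compact set of pairs $(t,v)$ such that $v$ is a leading eigenvector of $A_t+tH$.

If $c$ is large, Lemma \ref{lem:two}(a) shows that for $(t,v)\in\Sigma$ no cut vector of $v$ has weight $\lambda(t)/2$. Hence $\Sigma$ is the disjoint union of
\begin{align*}
\Sigma_0&=\{(t,v)\in\Sigma:\ \mu\{v\le0\}<\lambda(t)/2\},\\
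\Sigma_1&=\{(t,v)\in\Sigma:\ \mu\{v<0\}>\lambda(t)/2\}.
\end{align*}
Both sets are open in $\Sigma$, because $\lambda(t)$ is continuous and nonzero entries keep their signs under small perturbations. Therefore both are compact as well.

Let $(t,v)\in\Sigma_0$. By Lemma \ref{lem:two}(b), $\mu\{v\le0\}\le\frac13$. Then $\mu\{-v\le0\}\ge\frac23$, and the same lemma shows that $(t,-v)\notin\Sigma_0$. So the unit sphere of the leading eigenspace is disconnected, which means that $\lambda(t)$ is simple.

Let $I$ be the projection of $\Sigma_0$ on $[0,1]$. It is closed, since $\Sigma_0$ is compact. It is open, since the eigenvector of a simple eigenvalue can locally be chosen continuously. It contains $0$, since $(0,w)\in\Sigma_0$. Thus $1\in I$, which proves (1). Orient $v$ so that $(1,v)\in\Sigma_0$. Claim (2) is then Lemma \ref{lem:two}(b) for the largest cut vector of $v$.

Finally let $x$ be a rounding of $v$. The vector $y=(w-x\circ w)/2$ is a cut vector of $v$, of weight $\beta<\lambda/2$. By \eqref{eq:eps},
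$$
\eps(x)-\eps=2y^\T A(w-y)=2\big(\beta(1-\beta)-y^\T Ry-e\big).
$$
Lemma \ref{lem:cut} and the inequality $1-\lambda\le2\eps+\zeta$ give
$$
\eps(x)-\eps\le2\beta(1-\beta-\lambda)+O(\Delta)\le2\beta(2\eps-\beta)+O(\Delta)\le2\eps^2+O(\Delta).
$$
Since $\Delta=O(\eta\eps+\zeta)$ and $\eps(-x)=\eps(x)$, this proves (3).
\end{proof}

\section{The signature for matrices with bounded entries}\label{sec:dense}

Claims (1)--(3) of Theorem \ref{thm:dense} follow by applying Theorem \ref{thm:main} to $A/n$, with $G=J/n$, $w=\uno/\sqrt n$ and $H=O$. Here $\eta=\zeta=0$, and the two definitions of $\eps(x)$ agree because $|a_{ij}-x_ix_j|=1-a_{ij}x_ix_j$. The following two examples, in which $z=\uno$, prove the remaining assertions.

For $1\le k<n/2$ and $0\le t\le1$ consider
\begin{equation}\label{eq:ex1}
D_t=\begin{pmatrix}J&-tJ\\-tJ&J\end{pmatrix},
\end{equation}
with diagonal blocks of orders $k$ and $n-k$. Here $\eps=(1+t)k(n-k)/n^2$. For $t=0$ the leading eigenvector has exactly $k=b(\eps)n$ zero entries, so claim (2) holds with equality. For $t>0$, changing the signs in the first block turns $D_t$ into a positive matrix. By Perron's theorem its largest eigenvalue is simple, and those $k$ entries are strictly negative.

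The threshold comes from the matrix of order $16$
\begin{equation}\label{eq:ex2}
K_t=\begin{pmatrix}
J&-J&J&(1-t)J\\
-J&J&(1-t)J&J\\
J&(1-t)J&\frac23J&\frac23J\\[2pt]
(1-t)J&J&\frac23J&\frac23J
\end{pmatrix},\qquad 0\le t\le1,
\end{equation}
with diagonal blocks of orders $5,5,3,3$. Its entries sum to $144-60t$, so
$$
\eps=\frac7{32}+\frac{15t}{128}.
$$
Eigenvectors of nonzero eigenvalues are constant on the blocks. On vectors with block values $(a,-a,a',-a')$ and $(a,a,a',a')$, the matrix acts respectively as
$$
\begin{pmatrix}10&3t\\5t&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&3(2-t)\\5(2-t)&4\end{pmatrix}.
$$
At $t=0$ both have largest eigenvalue $10$. Thus $\lambda_1(K_0)$ is double, and the eigenvector with block values $(1,-1,0,0)$ is orthogonal to $\uno$. For $t>0$ the first Perron root increases and the second decreases. So $\lambda_1(K_t)$ is simple, and its eigenvector has eight positive and eight negative entries.

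To obtain a sign matrix, replace the trailing $6\times6$ block of $K_0$ by $J-2Q$, where $Q$ is the adjacency matrix of a perfect matching. This keeps the row sums of that block and introduces only the eigenvalues $\pm2$. The result has $\eps=7/32$ and the same leading eigenspace. Its negative entries form the disjoint union of a complete bipartite graph on $5+5$ vertices and three edges. Kronecker products with $J$ give examples of every order divisible by $16$. The proof of Theorem \ref{thm:dense} is complete.

\begin{remark}\label{rem:ML}
Let $z=\uno$, and let $x$ be a minimizer of $\eps(\cdot)$, with $k\le n/2$ negative entries. Since $\eps(x)\le\eps(z)$, the entries of $A$ across the cut defined by $x$ have nonpositive sum. Hence $\eps\ge k(n-k)/n^2$, that is, $k\le b(\eps)n$ when $\eps<1/4$. The matrices $D_t$ show that this is sharp. So exhaustive search and the leading eigenvector have the same worst-case error curve below $7/32$.
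\end{remark}

With $z=\uno$, we obtain a statement in the form of Theorem \ref{thm:FT}, together with a criterion for positivity.

\begin{corollary}\label{cor:PF}
Let $A$ be symmetric with entries in $[-1,1]$ and $\uno^\T A\uno>\frac9{16}n^2$. Its leading eigenvector $v$ can be oriented so that the following hold.
\begin{enumerate}
\item If $\uno^\T A\uno\ge(n-k)^2+k^2$ with $k<n/2$, then $v$ has at least $n-k$ positive entries.
\item If every row sum of $A$ exceeds $n-\uno^\T A\uno/n$, then $v$ is positive.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim restates Theorem \ref{thm:dense}(2). For the second, use the notation of Section \ref{sec:main} for $A/n$. The hypothesis says that $Bw<(1-2\eps)w\le\lambda w$. If the largest cut vector $y$ of $v$ were nonzero, we would have $e\le y^\T Bw<\lambda\beta$. Since $\beta<\lambda/2$, this contradicts Lemma \ref{lem:cut}.
\end{proof}

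For a sign matrix, the corollary asks for the mean entry to reach the square of the value required by Theorem \ref{thm:FT}, provided that it exceeds $9/16$. Neither result contains the other. Theorem \ref{thm:FT} puts no bound on single entries, and it also identifies $\lambda_1$ with the spectral radius, which we do not claim.

\section{Spectral community detection under worst-case errors}\label{sec:community}

The \emph{error} of an estimate $x$ of $z$ is the smaller of $\mu\{x\ne z\}$ and $\mu\{x\neq-z\}$. Define
$$
E(\eps)=\begin{cases}b(\eps)&\text{if }0\le\eps<7/32,\\[2pt] 1/2&\text{if }\eps>7/32.\end{cases}
$$

Both applications below take their lower bounds from Section \ref{sec:dense}. Given $\eps>0$ with $\eps\ne7/32$, and $\tau>0$, one of the matrices \eqref{eq:ex1}, \eqref{eq:ex2} with a small $t>0$ is a symmetric matrix $K$ of some order $r$ such that:
\begin{enumerate}
\item[(i)] its entries lie in $[-1,1]$, and $\frac12(1-\uno^\T K\uno/r^2)<\eps$;
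\item[(ii)] $\lambda_1(K)$ is positive and simple, and its leading eigenvector $f$ has no zero entry;
\item[(iii)] the fraction of negative entries of $f$ lies in $(E(\eps)-\tau,\frac12]$.
\end{enumerate}
We shall also use the following immediate fact. If $|u|\ge aw$ with $a>0$, then for every $v$,
\begin{equation}\label{eq:signs}
\mu\{i:u_iv_i\le0\}\le\|u-v\|^2/a^2 .
\end{equation}

\subsection{Signed expanders}

Let $W$ be the adjacency matrix of a loopless graph, possibly weighted, with positive degrees $d_i$, and let $D=\mathrm{diag}(d_i)$. Take
$$
G=D^{-1/2}WD^{-1/2},\qquad w_i=\Big(d_i\Big/\sum_jd_j\Big)^{1/2}.
$$
Then $\mu$ is the normalized volume, and $\eta$ is the largest modulus of a nontrivial eigenvalue of $G$. For instance, $\eta\le2/\sqrt d$ for a nonbipartite $d$-regular Ramanujan graph of any size.

Each edge carries a sign $\sigma_{ij}$, which ought to equal $z_iz_j$. The spectral method rounds a leading eigenvector of $A=\sigma\circ G$. The number $\eps(x)$ of \eqref{eq:eps} is the fraction of the edge weight on which $\sigma_{ij}\ne x_ix_j$. Hence, if $\min_x\eps(x)=\eps<7/32-c\eta$, Theorem \ref{thm:main}(3) shows that the method finds this minimum within a factor $1+2\eps+c\eta$. Its accuracy is given by the next theorem.

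\begin{theorem}\label{thm:expander}
Fix $\eps>0$ with $\eps\ne7/32$, and consider any sequence of loopless graphs with $\eta\to0$. The largest error of the spectral method, over all $z$, all signings with $\eps(z)\le\eps$, and all roundings of leading eigenvectors, converges to $E(\eps)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}(2) with $H=O$ when $\eps<7/32$, and it is trivial otherwise.

For the lower bound fix $\tau>0$, take $z=\uno$, and choose $K$ as in (i)--(iii). Let $m$ be a large fixed integer, let $N=rm$, and let $K'=K\otimes J_m$. Round the entries of $K'$ above the diagonal to independent signs with the same means. By Theorem \ref{thm:LR} with $p=1$, some symmetric sign matrix $S$ of order $N$ satisfies $\|S-K'\|=O(\sqrt N)$.

As there are no loops, $w_i^2=|R_{ii}|\le\eta$. We can therefore split the vertices into $N$ classes, each of weight $1/N+o(1)$. Give the sign $S_{\alpha\alpha'}$ to all edges between classes $\alpha$ and $\alpha'$. Let $U$ be the $n\times N$ matrix whose columns are the restrictions of $w$ to the classes, and let $Q$ be obtained by normalizing these columns. Then $Q^\T Q=I$ and $\|U-Q/\sqrt N\|=o(1)$.

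Each of the $N^2$ blocks of $A-USU^\T$ is a block of $R$, up to sign. Hence $\|A-USU^\T\|\le N\eta=o(1)$. With $X=QK'Q^\T/N$ we obtain
\begin{equation}\label{eq:model}
\|A-X\|=O(N^{-1/2})+o(1).
\end{equation}
The nonzero eigenvalues of $X$ are those of $K/r$. By (ii), the gap $\lambda_1(X)-\lambda_2(X)$ is at least a positive constant depending only on $K$. A leading eigenvector $u$ of $X$ has
$$
u_i=w_i\big(\sqrt r f_j+o(1)\big)
$$
when $i$ lies in one of the $m$ classes that come from the index $j$ of $K$. Also $w^\T Xw=\uno^\T K\uno/r^2+o(1)$.

For large $m$, (i) and \eqref{eq:model} give $\eps(\uno)\le\eps$ eventually. By Theorem \ref{thm:DK} and \eqref{eq:signs}, every leading eigenvector of $A$, suitably oriented, has the strict signs of $u$ outside a set of weight $O_K(1/N)+o(1)$. By (iii), its error eventually exceeds $E(\eps)-2\tau$ if $m$ is large enough. Since $\tau$ is arbitrary, the claim follows.
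\end{proof}

\subsection{Perturbed block models}

We return to the setting of \cite{FT}. Let $z$ have $n/2$ entries of each sign, let $0\le\pout<\pin\le1$, and put $\rho=(\pin+\pout)/2$ and $\delta=(\pin-\pout)/2$. The stochastic block model has the matrix of edge probabilities $P^z=\rho J+\delta zz^\T$. Call a symmetric matrix $P$ an \emph{$\eps$-perturbation} of $P^z$ if
$$
\pout\le P_{ij}\le\pin,\qquad \uno^\T P\uno=\rho n^2,\qquad \sum_{i,j}|P_{ij}-P^z_{ij}|\le\eps\,(\pin-\pout)\,n^2 .
$$
For example, an adversary may exchange $\pin$ and $\pout$ on a fraction $\eps$ of the pairs, half of them inside the communities and half across. The graph is then drawn with independent edges. If $W$ is its adjacency matrix, the modularity method rounds a leading eigenvector of
$$
M=W-\frac{\uno^\T W\uno}{n^2}\,J .
$$
Errors are now counted with uniform weights.

\begin{theorem}\label{thm:sbm}
Fix $\eps>0$ with $\eps\neq7/32$, and $\tau>0$. Suppose that $n\pin\ge\log n$ and $n(\pin-\pout)^2/\pin\to\infty$.
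\begin{enumerate}
\item For every $\eps$-perturbation, the error of the modularity method is at most $E(\eps)+\tau$ with probability tending to $1$.
\item As $n\to\infty$ through the multiples of a suitable integer, there are $\eps$-perturbations for which the error is at least $E(\eps)-2\tau$ with probability tending to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M/(\delta n)=A+H$, where
$$
A=\frac{P-\rho J}{\delta n},\qquad
H=\frac1{\delta n}\Big(W-P-\frac{\uno^\T(W-P)\uno}{n^2}J\Big).
$$
Then $|A|\le J/n$ and $\eps(z)\le\eps$. By Theorem \ref{thm:LR}, with probability at least $1-1/n$,
$$
\|H\|\le\frac{2\|W-P\|}{\delta n}=O\Big(\frac{\sqrt{n\pin}}{\delta n}\Big)=o(1).
$$
Claim (1) is trivial for $\eps>7/32$, and otherwise follows from Theorem \ref{thm:main} with $\eta=0$.

For (2), choose $K$ as in (i)--(iii) and let $n$ be a multiple of $2r$. Split the vertices into $r$ equal classes, each meeting the two communities equally, and let $j(i)$ be the class of vertex $i$. Set
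$$
P_{ii'}=\rho+\delta\,z_iz_{i'}K_{j(i)j(i')} .
$$
This is an $\eps$-perturbation, by (i) and because $z$ sums to zero on each class. The nonzero eigenvalues of $A$ are those of $K/r$, and its leading eigenvector has entries $z_if_{j(i)}\sqrt{r/n}$. By Theorem \ref{thm:DK} and \eqref{eq:signs}, a suitably oriented leading eigenvector of $M$ has the same strict signs on all but $o(n)$ vertices. The claim follows from (iii).
\end{proof}

In Theorem \ref{thm:sbm} the adversary acts before the edges are drawn. One who edits the sampled graph can be much stronger when the signal is weak \cite{CPRT}, and we do not determine the exact threshold in that model.

\end{document}
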